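# LINEAR BOUNDS FOR EMPIRICAL DISTRIBUTION FUNCTIONS OF U-STATISTIC STRUCTURE

Claude

*Autonomous unpublished manuscript*

For an independent sample from a continuous law, the largest ratio of the empirical to the true distribution function exceeds $\lambda\ge1$ with probability $1/\lambda$. We determine what remains of this theorem of Daniels for the empirical distribution function of a kernel of order $m$. For every kernel, the upper logarithmic average of the probability over the sample size is at most $(m+o(1))/\lambda$ as $\lambda\to\infty$, and the constant $m$ is best possible. At individual sample sizes $n$ the ratio can have order $\log n$ when $m\ge2$, and the limiting worst-case probability on that scale is found exactly. For kernels built from monotone functions, bounds of sharp order hold at every $n$. As an application, consider all pairwise comparisons of location parameters with i.i.d. errors of known law. The supremum, over error laws, locations and numbers of groups, of the false discovery rate of the level $\alpha$ Benjamini–Hochberg procedure has exact order $\alpha\log(1/\alpha)$ as $\alpha\to0$.

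*AMS 2020 subject classifications.* Primary 60E15, 62G30; secondary 62J15.

*Key words and phrases.* Daniels' theorem, linear bounds, U-statistics, dissociated random variables, weighted empirical process, Simes' test, false discovery rate.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent observations from a distribution $F$ on a measurable space $S$, and that $h:S^m\to\mathbb R$ is a measurable kernel, possibly asymmetric. For $n\ge m$ there are $N=n(n-1)\cdots(n-m+1)$ ordered $m$-tuples $J$ of distinct indices not exceeding $n$. Write $H_n$ for the empirical distribution function of the $N$ values $h(X_J)$, and $H$ for their common distribution function. This paper concerns
$$D_n=\sup_{x:\,H(x)>0}H_n(x)/H(x),$$
the smallest slope for which the linear bound $H_n\le D_nH$ holds.

For $m=1$ and continuous $H$, Daniels (1945) proved that
$$P(D_n\ge\lambda)=1/\lambda\qquad(\lambda\ge1,\ n\ge1).\tag{1}$$
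This is a standard tool for controlling the tails of $L$-statistics and rank statistics; see Shorack and Wellner (1986). It is also the statement that the test of Simes (1986) has exact level.

For general $m$, Silverman (1983) proved weak convergence of $n^{1/2}(H_n-H)/q(H)$ for weights $q(t)$ somewhat larger than $t^{1/2}$, and applied this to the generalized $L$-statistics of Serfling (1984). Weighted limit theorems were developed further by Helmers, Janssen and Serfling (1988) and Schneemeier (1993). Helmers and Ruymgaart (1988) derived a bound of linear type in order to treat unbounded scores.

Silverman's method writes $H_n$, as in Hoeffding (1963), as an average of ordinary empirical distribution functions, and transfers bounds on expectations by convexity. It cannot transfer (1), because the law in (1) has infinite mean. The best bound we know of that covers the whole range of $x$ and every kernel is the one valid under arbitrary dependence, $P(D_n\ge\lambda)\le\lambda^{-1}\sum_{k\le N}k^{-1}$ (Hommel, 1983). It loses a factor of about $m\log n$.

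Our main object is to find the true loss. Section 2 shows that for large $\lambda$ it is exactly $m$ on logarithmic average over $n$, with no condition on the kernel. It also shows that at exceptional sample sizes the loss is $(m-1)\log n$. One consequence is that the weights admissible in the weak Glivenko–Cantelli theorem differ from those of the independent case. Section 3 treats kernels built from monotone functions. Here there are no exceptional sample sizes, but a loss of order $\log\log\log n$ appears if each pair of observations may have its own kernel. Section 4 applies the results to pairwise comparisons.

We end this section with some conventions. Call a random variable $p$ in $[0,1]$ *valid* if $P(p\le t)\le t$ for all $t\ge0$. For any family of $N$ valid variables $p_J$ put
$$V(t)=\#\{J:p_J\le t\},\qquad D=\sup_{t>0}V(t)/(Nt).\tag{2}$$
The supremum is almost surely attained. The variables $p_J=H(h(X_J))$ are valid, and for them $D=D_n$ almost surely. Indeed $NH_n(x)\le V(H(x))$. Conversely, if $x$ is the largest $h(X_J)$ counted by $V(t)$, then $H(x)\le t$ and $NH_n(x)\ge V(t)$.

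A family is *dissociated* if subfamilies involving disjoint sets of indices are independent (McGinley and Sibson, 1975; Silverman, 1976). Positive constants $c,C$ depend at most on $m$ and may change from line to line.

The examples in Sections 2 and 3 have atoms, but this is immaterial. A valid function $p(u)$ of independent uniform variables may be replaced by the measure of the set of $u'$ for which $(p(u'),\sum u_i')$ precedes $(p(u),\sum u_i)$ lexicographically. The new function is exactly uniform and no larger than $p$. It is symmetric, or nondecreasing, whenever $p$ is.

## 2. The main results

The first theorem is the general form of (1).

**THEOREM A.** *For every $h$ and $F$, every $\lambda\ge1$ and every integer $T\ge3$,*
$$\frac1{\log T}\sum_{n=m}^T\frac{P(D_n\ge\lambda)}n\le\frac m\lambda\Big\{1+\frac C{\min(\lambda,\log T)^{c}}\Big\}.\tag{3}$$
*If $1<\kappa<m$, there is a symmetric kernel, with $F$ uniform, such that $\liminf_nP(D_n\ge\lambda)\ge1-e^{-\kappa/\lambda}$ for every $\lambda\ge1$.*

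Together with (1), the two statements give, for every $m$,
$$\sup_{h,F}\ \limsup_{T\to\infty}\frac1{\log T}\sum_{n=m}^T\frac{P(D_n\ge\lambda)}n\sim\frac m\lambda\qquad(\lambda\to\infty).$$
It also follows that, for any kernel and any $\lambda_n\to\infty$, $P(D_n\ge\lambda_n)\to0$ along a set of logarithmic density one. The next theorem shows that the averaging cannot be omitted.

**THEOREM B.** *Let $m\ge2$, $y>0$ and $\lambda_n=y^{-1}(m-1)\log n$.*

(i) *Uniformly over valid dissociated families indexed by the $m$-tuples $J$,*
$$E\min(1,D/\lambda_n)\le1-e^{-y}+o(1).$$

(ii) *Given any sequence of integers tending to infinity, there are a subsequence and a single symmetric kernel, with $F$ uniform, such that $P(D_n\ge\lambda_n)\to1-e^{-y}$ along the subsequence.*

*In particular, $\sup_{h,F}P(D_n\ge\lambda_n)\to1-e^{-y}$.*

Silverman asked whether the condition on the weight that governs weak convergence for $m=1$ suffices for all $m$. For the weak law of large numbers, the corresponding question has a negative answer. When $m=1$, (1) shows that $q(t)/t\to\infty$ is enough for the following conclusion.

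**COROLLARY.** *Let $m\ge2$. Suppose that $q$ is positive and nondecreasing on $(0,1]$, and that $q(t)/t$ is nonincreasing. Then*
$$\sup_{x:\,H(x)>0}|H_n(x)-H(x)|/q(H(x))\to0\quad\text{in probability}$$
*for every $h$ and $F$ if and only if $q(t)/\{t\log(1/t)\}\to\infty$ as $t\to0$.*

The upper bounds begin by dominating the supremum over a window of values of $t$ by a single average. This is a localized form of the device behind Hommel's bound. Given $\lambda$ and $0<a\le b$, set
$$w(p)=\frac{1\{p\le b\}}{\lambda\max(p,a)},\qquad W(a,b)=N^{-1}\sum_Jw(p_J).$$
Since $w$ is nonincreasing and $p_J$ is valid,
$$Ew(p_J)\le\lambda^{-1}\{1+\log(b/a)\}.\tag{4}$$
For $a\le t\le b$ we have $V(t)/(\lambda Nt)\le W(a,b)$. If $a\le1/(\lambda N)$ and $V(a)\ge1$, then $W(a,b)\ge1$. Hence, whenever $t_0\ge t_1\ge\dots\ge t_L>0$ and $t_L\le1/(\lambda N)$,
$$\min\Big\{1,\ \sup_{t\le t_0}\frac{V(t)}{\lambda Nt}\Big\}\le\max_{1\le j\le L}W(t_j,t_{j-1}).\tag{5}$$

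**PROOF OF THEOREM A.** The left side of (3) is at most 2, so we may assume that $\lambda$ exceeds a large constant. Put
$$B=\min(\lambda,\log T)^{1/2},\qquad L=\lceil B^{-1}m\log T\rceil,\qquad t_j=e^{-jB}/\lambda.$$
Then $t_L\le1/(\lambda N)$ for all $n\le T$. Since $V(t)\ge\lambda Nt$ forces $t\le t_0$, it follows from (5) that
$$P(D_n\ge\lambda)\le\sum_{j=1}^LP\{W(t_j,t_{j-1})\ge1\}.$$
Each $W(t_j,t_{j-1})$ is a U-statistic whose nonnegative kernel does not depend on $n$. By (4) its mean is at most $\theta=(1+B)/\lambda\le2\lambda^{-1/2}$. We sum over $n$ first, using Proposition 1 below, and obtain
$$\sum_{n=m}^T\frac{P(D_n\ge\lambda)}n\le L\theta(1+C\theta^c)\le\frac{m\log T+B}\lambda\,(1+B^{-1})(1+C\theta^c).$$
This gives (3).

For the second statement write $\kappa=1+\rho(m-1)$ with $0<\rho<1$. Take the kernel of Lemma 1 below with $I=(0,1)$, $\tau(x)=x$ and $r(x)=x^\rho$. Then $H(x)\le mx^\kappa/\kappa$ for $0<x<1$. Let $X_{(1)}$ be the smallest observation and let $0<\varepsilon<1-\rho$. With probability tending to one, the lemma applies to $X_{(1)}$ and gives
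$$D_n\ge(1-\varepsilon)\kappa/(nX_{(1)}).$$
Since $nX_{(1)}$ is asymptotically standard exponential and $\varepsilon$ is arbitrary, the result follows. □

We now supply the two results just used. For $m=1$, the first is related to the identity of Spitzer (1956). No such identity is used here. Instead we show that a large value of a U-statistic nearly always depends on one indispensable observation. Truncation of conditional expectations at every order is a familiar device; compare Latała and Zinn (2000).

**PROPOSITION 1.** *There is $\theta_0>0$, depending only on $m$, with the following property. If $f\ge0$ is a kernel of order $m$ with mean $\theta\le\theta_0$, and $U_n=N^{-1}\sum_Jf(X_J)$, then*
$$\sum_{n\ge m}n^{-1}P(U_n\ge1)\le\theta(1+C\theta^c).$$

**PROOF.** We may assume that $f$ is symmetric and $\theta>0$. For $0\le b\le m$ define
$$f_b(x_1,\dots,x_b)=Ef(x_1,\dots,x_b,X_{b+1},\dots,X_m),\qquad\eta_b=\theta^{3^{-b}},$$
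and put $\delta=\eta_m^{1/3}$. Choose $\theta_0$ so that $\theta\le\delta/2$ and $(m+1)\delta\le\frac12$. We shall use the elementary bounds
$$\sum_{n\ge1:\ n^b<z}n^{b-1}\le z,\qquad\sum_{n\ge1:\ n^b\ge z}n^{-b-1}\le2/z\qquad(z>0,\ b\ge1).\tag{6}$$

Fix $n$. Call a set $B\subset\{1,\dots,n\}$ of size $b\le m$ *heavy* if $f_b(X_B)>\eta_bn^b$. The empty set is not heavy. Let $g$ be $f$ multiplied by the indicator that no subset of its arguments is heavy, and let $G_n$ be the U-statistic with kernel $g$.

We first show that $G_n$ is seldom large. We have $EG_n\le\theta$ and $g_b\le f_b1\{f_b\le\eta_bn^b\}$. A random $m$-set meets a fixed one in $b$ points with probability at most $(m^2/n)^b$. The variance formula of Hoeffding (1948) therefore gives
$$\operatorname{var}G_n\le C\sum_{b=1}^mn^{-b}E\big[f_b^2\,1\{f_b\le\eta_bn^b\}\big].$$
By Chebyshev's inequality and (6), with $z=f_b/\eta_b$,
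$$\sum_nn^{-1}P(G_n>\delta)\le C\delta^{-2}\sum_{b=1}^m\eta_b\theta\le C\delta\theta.\tag{7}$$

Next let $Q_n$ be the event that there are two distinct minimal heavy sets $B,B'$. Their intersection $A$ is a proper subset of each, and so is not heavy. Write $a,b,b'$ for the sizes of $A,B,B'$. Since $E\{f_{b'}(X_{B'})\mid X_B\}=f_a(X_A)$, Markov's inequality gives
$$P(B'\text{ is heavy}\mid X_B)\le n^{a-b'}\eta_a/\eta_{b'}$$
on the event that $B$ is minimal heavy. There are at most $n^b$ choices of $B$, at most $2^m$ of $A$, and then at most $n^{b'-a}$ of $B'$. Using (6) again,
$$\sum_nn^{-1}P(Q_n)\le C\sum_{a<\min(b,b')}\frac{\eta_a}{\eta_{b'}}\sum_nn^{b-1}P(f_b>\eta_bn^b)\le C\theta\max_{a<\min(b,b')}\frac{\eta_a}{\eta_b\eta_{b'}}\le C\delta\theta.\tag{8}$$
The last step holds because $\eta_a=\eta_{a+1}^3$ and $\eta_b,\eta_{b'}\ge\eta_{a+1}$.

It remains to treat $E_n=\{U_n\ge1,\ G_n\le\delta\}\setminus Q_n$. On this event there is exactly one minimal heavy set, and every heavy set contains it. Deleting one of its observations therefore leaves only terms on which $f=g$. If $n>m$, the U-statistic of the remaining observations is at most $n\delta/(n-m)\le\delta'$, where $\delta'=(m+1)\delta$. Setting $U_{m-1}=0$, we obtain by exchangeability, for all $n\ge m$,
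$$n^{-1}P(E_n)\le P(U_n\ge1,\ U_{n-1}\le\delta').\tag{9}$$

U-statistics form a reverse martingale (Berk, 1966). Thus, for any $T$, the sequence $U_T,U_{T-1},\dots,U_m,0$ is a nonnegative supermartingale with initial mean $\theta$. If $k$ of the events on the right of (9) occur with $n\le T$, this sequence reaches $[1,\infty)$ and afterwards passes $k-1$ times from $[0,\delta']$ to $[1,\infty)$. By the maximal inequality, applied at the successive stopping times, this has probability at most $\theta\delta'^{\,k-1}$. Consequently
$$\sum_nn^{-1}P(E_n)\le\theta/(1-\delta').$$
Adding (7) and (8) completes the proof. □

The extremal kernels all have the following form.

**LEMMA 1.** *Let $m\ge2$ and let $F$ be uniform on $[0,1]$. Given a Borel set $I\subset[0,1]$ and Borel functions $\tau:I\to(0,1)$ and $r:I\to(0,1]$, define*
$$h(x_1,\dots,x_m)=\min\{\tau(x_i):x_i\in I\text{ and }x_l\ge1-r(x_i)\text{ for all }l\ne i\},$$
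*with $\min\emptyset=1$. Then, for $t<1$,*
$$H(t)\le m\int_Ir(x)^{m-1}1\{\tau(x)\le t\}\,dx.$$
*For each $\varepsilon\in(0,1)$ there are events, not depending on $I,\tau,r$ and with probability tending to one, on which*
$$H_n(\tau(X_i))\ge(1-\varepsilon)(m/n)\,r(X_i)^{m-1}$$
*for every $i\le n$ such that $X_i\in I$ and $r(X_i)\ge n^{\varepsilon-1}$.*

**PROOF.** The first assertion is a union bound. For the second, the number of observations in $[1-s,1]$ is $ns(1+o_p(1))$, uniformly for $n^{\varepsilon-1}\le s\le1$. This follows from Chebyshev's inequality along a fine geometric grid. If $k$ observations other than $X_i$ lie in $[1-r(X_i),1]$, then at least $mk(k-1)\cdots(k-m+2)$ tuples have $h(X_J)\le\tau(X_i)$. Divide by $N\le n^m$. □

**PROOF OF THEOREM B.** Write $\lambda=\lambda_n$.

(i) Each tuple meets at most $m^2N/n$ tuples, so $\operatorname{var}V(t)\le m^2N^2t/n$. Hence
$$E\{V(t)/(Nt)-1\}_+\le m(nt)^{-1/2}.$$
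Summing over $t=2^j/n$ and using the monotonicity of $V$, we find
$$E\sup_{t\ge1/n}V(t)/(Nt)\le C.\tag{10}$$

For smaller $t$ put
$$B=(\log n)^{1/2},\quad L=\lceil B^{-1}\log(\lambda n^{m-1})\rceil,\quad t_j=e^{-jB}/n,\quad\theta=(1+B)/\lambda.$$
Then $\theta\to0$ and $L\theta\to y$. Let $W_j=W(t_j,t_{j-1})$, with summands $w_j(p_J)$, and let
$$M_j=\min(1,\max_{i\le j}W_i),\qquad M_0=0.$$
By (5) and (10), $E\min(1,D/\lambda)\le EM_L+C/\lambda$.

Let $M_j^J$ be obtained from $M_j$ by omitting all terms whose tuples meet $J$. This variable is independent of $p_J$ and no larger than $M_j$. By (4), $E(M_j-M_j^J)\le m^2L\theta/n$. Now $M_j-M_{j-1}\le W_j(1-M_{j-1})$. With $a_j=E(1-M_j)$, it follows that
$$a_{j-1}-a_j\le N^{-1}\sum_JEw_j(p_J)\,E(1-M_{j-1}^J)\le\theta(a_{j-1}+m^2L\theta/n).$$
Therefore $a_L\ge(1-\theta)^L-m^2(L\theta)^2/n\to e^{-y}$, which proves (i).

(ii) Let $\varepsilon_k=1/(k+1)$, and take $n_k$ from the given sequence. Writing $n=n_k$ and $\varepsilon=\varepsilon_k$, let $I_k$ be an interval of length $(1-\varepsilon)^2y/n$. At distance $x$ from its left end define
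$$r^{m-1}=\exp\{-\lambda nx/(1-\varepsilon)\},\qquad\tau=(1-\varepsilon)mr^{m-1}/(\lambda n).$$
Then $n^{\varepsilon-1}\le r\le1$ and $|d\tau/dx|=mr^{m-1}$ on $I_k$. Choose the $n_k$ to grow so fast that

- the $I_k$ can be placed disjointly in $[0,1]$;
- $\tau(I_k)\subset[n_k^{-m},n_k^{-1}]$, and these ranges are disjoint;
- the event of Lemma 1 for $\varepsilon_k$ and $n_k$ has probability at least $1-\varepsilon_k$.

Apply Lemma 1 with $I=\bigcup I_k$. A change of variables bounds $H(t)$, for $t<1$, by the measure of $\tau(I)\cap[0,t]$. Thus $H(t)\le t$. The probability that one of the first $n_k$ observations falls in $I_k$ tends to $1-e^{-y}$. Hence, with probability at least $1-e^{-y}-o(1)$ along the subsequence,
$$H_n(t)\ge\lambda t\quad\text{for some }t\in[n^{-m},n^{-1}].\tag{11}$$
Together with (i), this proves (ii). □

**PROOF OF THE COROLLARY.** The variables $Z_n=\sup H_n/\{H\log(e/H)\}$ are bounded in probability. To see this, use (10) where $H\ge1/n$ and Theorem B(i) where $H<1/n$. On $\{H\le\delta\}$ the weighted discrepancy is at most
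$$(Z_n+1)\sup_{t\le\delta}t\log(e/t)/q(t).$$
On $\{H>\delta\}$ it is at most $\sup|H_n-H|/q(\delta)$. This tends to zero by the law of large numbers for U-statistics and the usual Glivenko–Cantelli argument. Sufficiency follows.

Conversely, suppose that $q(s_k)\le Ks_k\log(1/s_k)$ with $s_k\to0$. Apply the construction in Theorem B(ii), with $y=1$, to the integers $\lfloor s_k^{-1/m}\rfloor$. A point $t$ as in (11) satisfies $t\ge s_k$, so
$$q(H(t))\le q(t)\le Kt\log(1/s_k).$$
With probability bounded away from zero, the weighted discrepancy is therefore at least $(\lambda-1)/\{K\log(1/s_k)\}$. This tends to $(m-1)/(Km)>0$. □

We do not know whether the factor in braces in (3) can be dropped, for each fixed $\lambda$, in the limit $T\to\infty$.

## 3. Monotone kernels

Call a measurable function on $\mathbb R^m$ *monotone* if, for each argument, it is either everywhere nondecreasing or everywhere nonincreasing in that argument. Let $\mathscr M$ be the class of minima of finitely many monotone functions. It contains $\pm(x_1+\dots+x_m)$ and $-|x_1-x_2|$.

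**THEOREM C.** *Let $m\ge2$, $S=\mathbb R$ and $h\in\mathscr M$. For every $F$, $n\ge m$ and $\lambda\ge1$,*
$$P(D_n\ge\lambda)\le C(1+\log\lambda)^{m-2}/\lambda.$$
*For every $\lambda\ge1$ there are a sample size $n$ and a monotone kernel, with $F$ uniform, for which the probability is at least $c(1+\log\lambda)^{m-2}/\lambda$.*

Thus for kernels of order two in $\mathscr M$, Daniels' bound holds at every $n$ up to an absolute constant.

**PROOF.** Write $X_i=F^{-1}(\xi_i)$ with the $\xi_i$ independent and uniform. Put $u_i=2\min(\xi_i,1-\xi_i)$, which is again uniform. By combining functions with the same directions of monotonicity, we may write $h$ as a minimum of at most $2^m$ monotone functions $g$.

After reflection of some coordinates, the event $\{g\le x\}$ is a lower set of the unit cube, that is, a set closed under decreasing coordinates. Its measure is at most $H(x)$, and it contains $u_J/2$ whenever $g(X_J)\le x$. Dilating these sets by 2 and taking their union, we obtain a lower set $A_x$ with
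$$|A_x|\le4^mH(x),\qquad h(X_J)\le x\ \Rightarrow\ u_J\in A_x.\tag{12}$$

Call $i$ *rare* if $u_i\le1/n$, and set
$$M=\sup_{1/n\le s\le1}\#\{i:u_i\le s\}/(ns).$$
Then $M\ge1$, and there are at most $M$ rare indices. The binomial tail bound along $s=2^j/n$ gives
$$P(M>z)\le\sum_{j\ge1}(2e/z)^{z2^{j-1}}\qquad(z>2e),\tag{13}$$
so every moment of $M$ is bounded uniformly in $n$.

Consider first the tuples that have an index which is not rare. The counting measure $\nu$ of the non-rare $u_i$ satisfies $\nu[0,s]\le Mns$ for all $s\le1$. Integrating one coordinate at a time gives $\nu^k(A)\le(Mn)^k|A|$ for every lower set $A\subset[0,1]^k$. Also, the section of $A_x$ obtained by fixing $b$ coordinates at $v_1,\dots,v_b$ has measure at most $|A_x|/(v_1\cdots v_b)$.

Summing over the positions and values of the rare indices, and using (12) and $n^m\le CN$, we see that these tuples contribute at most $CM^mZ$ to $H_n(x)/H(x)$. Here $Z$ is the maximum of $\prod_{i\in B}(nu_i)^{-1}$ over sets $B$ of at most $m-1$ rare indices.

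For $b\ge1$ and $0<\varepsilon\le1$,
$$\big|\{v\in[0,1]^b:v_1\cdots v_b\le\varepsilon\}\big|=\varepsilon\sum_{j<b}\{\log(1/\varepsilon)\}^j/j!.\tag{14}$$
For a fixed $B$ of size $b$ we have $M\le M'+m$, where $M'\le M$ is computed without the indices in $B$ and is independent of $u_B$. Condition on $M'$, apply (14), and sum over the at most $n^b$ sets $B$. Treating $B=\emptyset$ by Markov's inequality, we obtain
$$P(CM^mZ\ge\lambda/2)\le C\,E(M+m)^m\,(1+\log\lambda)^{m-2}/\lambda.$$

Now suppose that the tuples consisting only of rare indices contribute at least $\lambda/2$ at some $x$. There are at most $M^m$ such tuples, so some $J$ has $p_J\le H(x)\le2M^m/(\lambda N)$. Again replace $M$ by $M'+m$, with $M'$ independent of $p_J$. A union bound shows that this event has probability at most $2E(M+m)^m/\lambda$. The upper bound follows.

For the lower bound choose the integer $k$ with $2^{k-3}<\lambda\le2^{k-2}$. List as $a^1,\dots,a^L$ the vectors of $m-1$ nonnegative integers with sum $k$, and put
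$$Q_s=\prod_{b<m}\big(-\infty,\,2^{-a^s_b}/n\big]\times\big(-\infty,\,2^{s-L}\big].$$
Let $h(x)$ be the least $s$ with $x\in Q_s$, or $L+1$ if there is none. This kernel is nondecreasing, and $H(s)\le2^{1-k}n^{1-m}2^{s-L}$ for $s\le L$.

Let $v_b=nX_{(b)}$, where $X_{(b)}$ is the $b$th order statistic. Suppose that $v_{m-1}\le1$ and $v_1\cdots v_{m-1}\le2^{-k-m+1}$. Then some $s$ has $v_b\le2^{-a_b^s}$ for all $b<m$. For this $s$, the law of large numbers in the last coordinate gives
$$H_n(s)/H(s)\ge2^{k-1}(1-o_p(1)),$$
and $2^{k-1}\ge2\lambda$. The limiting density of $(v_1,\dots,v_{m-1})$ is $e^{-v_{m-1}}$ on the ordered orthant. By (14), the supposed event therefore has limiting probability at least $ck^{m-2}2^{-k}$. □

The use of one kernel and one distribution throughout is essential in Theorem C, though only just. Write $\ell(N)=\log\log\log N$ when this is defined and exceeds 1, and $\ell(N)=1$ otherwise.

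**THEOREM D.** *Let $X_1,\dots,X_n$ be independent real random variables with arbitrary distributions, and take any simple graph on $\{1,\dots,n\}$ with $N\ge1$ edges. For each edge let $p_{ij}=h_{ij}(X_i,X_j)$ be valid, with $h_{ij}\in\mathscr M$. Then, for $\lambda\ge1$,*
$$E\min(1,D/\lambda)\le C\{\ell(N)+\log\lambda\}/\lambda.\tag{15}$$
*In particular $D=O_p(\ell(N))$. On the complete graph there are such families, with every $h_{ij}$ nondecreasing, for which $P\{D\ge\ell(N)/30\}\to1$.*

**PROOF.** Define $\xi_i$ and $u_i$ as before, using the distribution of $X_i$. A lower set containing $(u_i/2,u_j/2)$ has measure at least $u_iu_j/4$, so validity gives
$$p_{ij}\ge u_iu_j/4.\tag{16}$$
Put $L=\lceil\log_2N\rceil+2$ and $s=\lceil\log L\rceil$, so that $\log s\le C\ell(N)$. By (4) and (5), the range $t\le s^2/N$ contributes at most $\{1+\log(\lambda s^2)\}/\lambda$ to (15). From now on let $t\ge s^2/N$.

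Discard isolated vertices. Let $d_i$ be the degree of $i$, and put $y_i=d_i/(Nu_i)$. Since $\sum d_i=2N$,
$$\sum_iP(y_i>z)\le2/z,\qquad\sum_iE\big[y_i1\{1/s<y_i\le\lambda\}\big]\le2\log(\lambda s).\tag{17}$$
Call $i$ *light* if $y_i\le1/s$. Write $V=V'+V''$, where $V'$ counts only edges with two light ends.

We bound the moments of $V'(t)$ by adding one edge at a time, as is usual for subgraph counts (Janson, Oleszkiewicz and Ruciński, 2004). Fix $k<s$ edges and condition on the variables $\xi_i$ at their ends, supposing these ends to be light.

- Edges avoiding these vertices contribute at most $Nt$ to the conditional mean of $V'(t)$.
- By (16), edges with one end among them contribute at most $2k\cdot4Nt/s\le8Nt$.
- There are at most $2k^2\le2Nt$ edges with both ends among them.

Thus $EV'(t)^{k+1}\le11Nt\,EV'(t)^k$, and so $EV'(t)^s\le(11Nt)^s$. Using the $L$ points $t=2^js^2/N$, $1\le j\le L$, we get
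$$E\sup_{t\ge s^2/N}V'(t)/(Nt)\le22L^{1/s}\le22e.$$

For $V''$ let $k_i(v)$ be the number of neighbours $j$ of $i$ with $u_j\le v$, and put
$$M_i=\sup_{v>0}\{k_i(v)-1\}_+/(d_iv).$$
This variable is independent of $u_i$, and $EM_i\le C$. Indeed (13) covers $v\ge1/d_i$. For smaller $v$, use $E\{k_i(v)-1\}_+\le(d_iv)^2/2$ along a dyadic grid. If $K$ vertices are not light, (16) gives
$$\sup_{t\ge s^2/N}V''(t)/(Nt)\le K/s^2+4\sum_iy_iM_i1\{y_i>1/s\}.$$
By (17), $EK\le2s$, and some $y_i$ exceeds $\lambda$ with probability at most $2/\lambda$. The terms of the sum with $y_i\le\lambda$ have total mean at most $C\log(\lambda s)$. This proves (15).

For the example take the $X_i$ uniform, and put
$$k=\lfloor\tfrac12\log_2\log\log n\rfloor,\qquad L=\lfloor\tfrac12\log_2n\rfloor,\qquad t_s=2^sn^{-7/4}\quad(1\le s\le L).$$
Choose labels $a(i,s)$ independently and uniformly from $\{1,\dots,k\}$. For $i\le n/2<j$, let $p_{ij}$ be the least $2t_s$ for which
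$$X_i\le2^{a(i,s)}/n\quad\text{and}\quad X_j\le nt_s2^{-a(i,s)}.$$
If there is no such $s$, and for all other pairs, put $p_{ij}=1$. Each rectangle has area $t_s$, so for fixed labels the $p_{ij}$ are valid. They are also nondecreasing.

For $1\le a\le k$ let $I_a=\{i\le n/2:2^{a-1}<nX_i\le2^a\}$. By Chebyshev's inequality, with probability tending to one,
$$\sum_a|I_a|\le2^k,\qquad\sum_a2^{-a}|I_a|\ge k/5,$$
and $\#\{j>n/2:X_j\le v\}\ge nv/3$ for all $v\in[n^{-4/5},1]$.

Given such a sample, each $s$ independently has probability at least $k^{-2^k}$ of satisfying $a(i,s)=a$ for all $a$ and all $i\in I_a$. Since $Lk^{-2^k}\to\infty$, some $s$ does so with probability tending to one. For this $s$ we have $V(2t_s)\ge kn^2t_s/15$. Hence $D\ge k/15\ge\ell(N)/30$ for large $n$. By Fubini's theorem the labels can be fixed. □

## 4. An application to pairwise comparisons

Suppose that $n$ independent groups are compared in pairs, and now write $N=n(n-1)/2$. For $0<\alpha<1$, the procedure of Benjamini and Hochberg (1995) rejects the hypotheses with $p$-value at most $\alpha R/N$. Here $R$ is the largest $k$ such that at least $k$ of the $p$-values are at most $\alpha k/N$. The false discovery rate, FDR, is the expected proportion of false rejections, with $0/0=0$.

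Williams, Jones and Tukey (1999) advocated the procedure for pairwise comparisons. The positive dependence theorem of Benjamini and Yekutieli (2001) does not cover this case, and their general bound $\alpha\sum_{k\le N}k^{-1}$ grows like $2\alpha\log n$. Yekutieli (2008) gave a modified procedure, and Nguyen and Fithian (2025) gave procedures adapted to a dependency graph. Lei (2026) studies the possible inflation under Gaussian dependence.

If $D$ is formed from the $p$-values, with those of false hypotheses replaced by 1, then
$$\mathrm{FDR}\le E\min(1,\alpha D).\tag{18}$$
This is the observation behind the linking theorem of Su (2018). When every hypothesis is true, $\mathrm{FDR}=P(D\ge1/\alpha)$, the level of Simes' test.

Our results therefore apply directly. For identically distributed groups and any fixed valid two-sample test that is symmetric in the groups, Theorem A bounds the upper logarithmic average of Simes' level by $(2+o(1))\alpha$ as $\alpha\to0$. The constant 2 is sharp. By Theorem B, the worst FDR over all valid tests that use only the two groups compared tends to $1-e^{-y}$ when $\alpha=y/\log n$.

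The classical problem concerns differences. Let $Y_i=\mu_i+\varepsilon_i$, where the errors are independent with known distributions, and use the $p$-values
$$S_{ij}(|Y_i-Y_j|),\qquad S_{ij}(d)=P(|\varepsilon_i-\varepsilon_j|\ge d).$$
Count a rejection as false if $\mu_i=\mu_j$, or if $Y_i-Y_j$ and $\mu_i-\mu_j$ have opposite signs.

**THEOREM E.** *In this model, (i)–(iii) hold for all $n\ge2$ and all $\mu_1,\dots,\mu_n$.*

(i) *If the errors are identically distributed, then $\mathrm{FDR}\le C\alpha\log(e/\alpha)$. If also all the $\mu_i$ are equal, then $\mathrm{FDR}\le C\alpha$.*

(ii) *For arbitrary error distributions, $\mathrm{FDR}\le C\alpha\{\log(1/\alpha)+\ell(N)\}$.*

(iii) *If the errors have symmetric log-concave densities, possibly different, and $\alpha\le\frac12$, then $\mathrm{FDR}\le2\alpha\log\{e/(2\alpha)\}$. If also all the $\mu_i$ are equal, then $\mathrm{FDR}\le2\alpha$.*

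(iv) *For all sufficiently small $\alpha$ and all $n\ge n_0(\alpha)$, there are a common symmetric bounded error density and locations $\mu_i$ for which $\mathrm{FDR}\ge c\alpha\log(1/\alpha)$. This holds even if only rejections with $\mu_i=\mu_j$ count as false.*

So with identically distributed errors there is a bound free of the number of groups, but no constant multiple of $\alpha$ is a bound for every error law. The density in (iv) is multimodal and the constant is small. The theorem does not decide whether the nominal level $\alpha$ is maintained for normal errors.

**PROOF.** A false rejection has $|Y_i-Y_j|\le|\varepsilon_i-\varepsilon_j|$. Hence (18) holds with $D$ formed from the valid variables $p_{ij}=S_{ij}(|\varepsilon_i-\varepsilon_j|)$. Part (i) follows from Theorem C with $h(x,y)=-|x-y|$, on integrating the tail bound. Part (ii) follows from Theorem D.

For (iii) let $\tilde p_{ij}$ be the upper tail probability of $|\varepsilon_i|+|\varepsilon_j|$, evaluated at its observed value. The signs of the two errors differ with probability $\frac12$, independently of their moduli. Thus $p_{ij}\ge\tilde p_{ij}/2$, and $D\le2\tilde D$.

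The moduli have log-concave densities. By Efron (1965), the conditional expectation of a bounded coordinatewise nondecreasing function of independent log-concave variables, given their sum, is nondecreasing in that sum. Consequently the conditional probability that the family $\tilde p$ lies in an increasing set, given $\tilde p_{ij}$, is nondecreasing in $\tilde p_{ij}$. Under this condition, Theorem 1.2 of Benjamini and Yekutieli (2001) gives $P(\tilde D\ge\lambda)\le1/\lambda$. Hence $P(D\ge\lambda)\le2/\lambda$, and (iii) follows.

We turn to (iv). The idea is to make the procedure stop at a threshold determined by the largest error. Put
$$L=\lfloor\log_4(1/\alpha)\rfloor,\qquad z_j=10^{L+3-j}\quad(1\le j\le L+1),$$
and let $c_0=0$ and $c_j=2^{L+j}$ for $1\le j\le L$. All limits below are as $n\to\infty$ with $\alpha$ fixed.

For $1\le j\le L$ assign $c_j-c_{j-1}$ groups to *level* $j$. Of these, $L-j$ have location $z_j-3$ and the rest have location $z_j/2$. The other $n-c_L$ groups have location zero. Let $e_j$ be the number of pairs with equal locations among the groups of levels $1,\dots,j$, and define
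$$k_j=N-\binom{n-c_j-1}2-e_j-(L-j)\quad(1\le j\le L),\qquad k_{L+1}=2k_L.$$
Then $k_j/n\to\kappa_j$, where $\kappa_j=c_j+1$ for $1\le j\le L$ and $\kappa_{L+1}=2\kappa_L$. Put $\kappa_0=0$.

Take $\varepsilon=\xi+\zeta$, where $\zeta$ is uniform on $[-\frac12,\frac12]$ and independent of $\xi$. The variable $\xi$ equals each of $\pm z_j$ with probability $\pi_j/2$, and is otherwise zero. On $[0.3z_j,0.8z_j]$ the common function $S=S_{ij}$ has the constant value
$$s_j=P\{\xi\ne\xi',\ \max(|\xi|,|\xi'|)\ge z_j\},$$
where $\xi'$ is an independent copy of $\xi$. With $s_0=0$,
$$s_j-s_{j-1}=2\pi_j\Big(1-\sum_{i<j}\pi_i\Big)-\tfrac32\pi_j^2.$$
For large $n$ we can therefore choose the $\pi_j$ successively so that
$$s_j=\alpha k_j/N,\qquad n\pi_j\to\alpha(\kappa_j-\kappa_{j-1})\qquad(1\le j\le L+1).$$
In particular $n\sum\pi_j\to\alpha\kappa_{L+1}\le4$.

For $1\le r\le L$, let $E_r$ be the event that one group of location zero has $\xi=z_r$ and all other groups have $\xi=0$. These events are disjoint, and
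$$\liminf P(E_r)\ge\tfrac12e^{-4}\alpha(\kappa_r-\kappa_{r-1})\ge\tfrac14e^{-4}\alpha c_r.\tag{19}$$

Suppose that $E_r$ occurs, and let $r\le j\le L$. The observations fall into the following clusters, at mutual distances at least $0.3z_j$.

- One cluster consists of the $n-c_j-1$ observations in $[-\frac12,z_{j+1}]$.
- The others have diameter at most 4 and lie near the points $z_i/2$ and $z_i-3$, for $i\le j$. The exceptional observation joins the $L-r$ observations near $z_r-3$.

Counting pairs within clusters shows that exactly $k_j-(j-r)$ pairs lie in different clusters. All these pairs have $p$-value at most $s_j$. Taking $j=r$ gives $R\ge k_r$. The $n-c_L-1$ true hypotheses comparing the exceptional group with the other groups of location zero are therefore rejected.

We claim that $R\notin[k_j,k_{j+1})$ for $r<j\le L$. Let $k$ lie in this interval. A pair within a cluster that has $p$-value at most $\alpha k/N<s_{j+1}$ must be at distance more than $0.8z_{j+1}$. It must therefore involve a group of location $z_{j+1}-3$. There are at most $Ln$ such pairs. Each is at distance at most $z_{j+1}-2$, so its $p$-value is at least
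$$2P(|\xi|\ge z_{j+1})P(\xi=0)\ge0.9s_{j+1}$$
for large $n$. If $k<0.9k_{j+1}$, it follows that at most $k_j-1$ of the $p$-values are at most $\alpha k/N$. If $k\ge0.9k_{j+1}$, their number is at most $k_j+Ln<0.9k_{j+1}$. In both cases there are fewer than $k$, which proves the claim.

Thus on $E_r$ either $R<k_{r+1}$ or $R\ge2k_L$. In the second case at least half of the rejections concern equal locations, because at most $c_Ln\le k_L$ pairs have unequal locations. In either case the proportion of such rejections is at least
$$\min\{\tfrac12,\ (n-c_L-1)/k_{r+1}\}\to1/\kappa_{r+1}\ge1/(3c_r).$$
Combining this with (19) and summing over $r$ gives $\liminf\mathrm{FDR}\ge e^{-4}\alpha L/12$, which proves (iv). □
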